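# Convergence of Turbo Algorithms for Weighted Systems Defined by Linear Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fabre proved that turbo algorithms converge on finite constraint systems, by an order argument that does not extend to weights. We prove convergence for a family of weighted systems on arbitrary graphs. Variables are binary, carry arbitrary positive weights, and belong to at most two components. The algorithm is the undamped sum-product procedure, run in parallel or by repeated sweeps in a fixed order. If each component allows the independent sets of a matroid representable over some field, there is a unique stationary point, and messages converge to it geometrically from every positive initialization. Bases of connected representable matroids with at least three elements may also be used. The reduced components then converge, provided a positive stationary point exists. Earlier convergence theorems for such constraints need negative correlation, which these matroids do not have in general. We use instead an energy that no component can increase. Conversely, every constraint that is closed under subsets and is not a matroid makes the parallel algorithm oscillate on some system. Non-representable matroids are left open.

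**Key-words:** turbo algorithm, belief propagation, constraint system, stationary point, matroid, Lyapunov function

## 1 Introduction

A turbo algorithm estimates the influence of a large system on each of its components by passing messages between neighbors. It is exact on trees. On a graph with cycles, the first question is whether the messages settle at all.

Fabre [1, theorem 3] answered this question for finite systems carrying a partial order compatible with composition and reduction. Messages then decrease and reach a unique accessible stationary point, in any order of updates. Constraint systems are the main example. Once states are weighted, that theorem still determines which states survive, but it says nothing about their weights. Section 4.2 of [1] points to the missing ingredient: a measure on weighted messages that evolves monotonically. The present paper constructs such a measure for a large family of constraints.

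Two kinds of convergence results for the weighted algorithm are relevant here. The first kind limits the strength of interactions [2, 3]. The second kind allows any graph and any weights on the variables, but restricts the constraints. Salez [4] treats *cavity-monotone* components, which include the constraints "at most $k$ variables equal 1". Vontobel [5] treats the system that defines the permanent. Huang and Vontobel [6] extend this to bipartite systems of homogeneous real stable polynomials that have a positive stationary point. Convergence can also be obtained by changing the update rule [7], which we do not do.

The components in [4, 5, 6] all have the *Rayleigh property*: any two variables are negatively correlated, under all weights. This is a serious restriction for matroid constraints. It fails for the bases of every binary matroid with a minor isomorphic to the eight-element matroid $S_8$ [8, 9]. It then fails for the independent sets too, since large weights concentrate on bases. For the forests of a graph, it is a well-known conjecture [10].

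We show that negative correlation is not needed. Our main result (theorem 3) is that the algorithm converges geometrically to a unique stationary point whenever each component allows the independent sets of a representable matroid. It holds on any graph whose edges are binary variables, for all positive weights and initial messages, and for parallel or fixed-order sweeps. Basis constraints are covered under the additional assumptions stated in the abstract. In the other direction, the same conclusion fails for every constraint closed under subsets that is not a matroid (theorem 4).

Unlike [1], we do not treat arbitrary orders of updates. The results of [4, 6] allow weight functions that ours do not, so they are not special cases of theorem 3. We study convergence only, not the accuracy of the limit.

Section 2 describes the systems and the algorithm. Section 3 replaces the order axioms of [1] by energy axioms and derives convergence from them. Section 4 verifies these axioms for representable matroids, through an inequality that is new to our knowledge. Section 5 proves the converse. The algebraic construction behind the inequality is in the appendix.

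## 2 Weighted systems and the turbo algorithm

**Notations.** A state of a finite set $E$ of binary variables is identified with the set $X\subseteq E$ of variables equal to 1. For a vector $a$ indexed by $E$, we write $a^X=\prod_{i\in X}a_i$ and $a(X)=\sum_{i\in X}a_i$. Products and quotients of vectors are taken coordinatewise. We abbreviate $X\cup\{i\}$ and $X\setminus\{i\}$ to $X+i$ and $X-i$. Matroid terminology follows [11], and *linear* means representable over some field.

### 2.1 Definitions

A *constraint* is a nonempty family $\mathcal F$ of subsets of $E$ in which no variable is constant. A *field* is a vector $a\in(0,\infty)^E$. We set

$$g(a)=\sum_{X\in\mathcal F}a^X,\qquad \mathbb P_a(X)=\frac{a^X}{g(a)}\quad(X\in\mathcal F).$$

Write $g=g_{\setminus i}+a_i\,g_{/i}$, where neither polynomial on the right involves $a_i$, and put $\Gamma_i=g_{/i}/g_{\setminus i}$. The odds of the event $i\in X$ under $\mathbb P_a$ are $a_i\Gamma_i(a)$.

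A *system* is a finite graph without self-loops, whose vertices are components and whose edges are variables. Multiple edges are allowed. Component $v$ has a constraint $\mathcal F_v$ on its incident edges, and a weight $\theta_{v,e}>0$ for each of them. It gives weight $\theta_v^X$ to the state $X\in\mathcal F_v$. For an edge $e$ joining $v$ and $w$, we put $\theta_e=\theta_{v,e}\theta_{w,e}$.

A variable private to one component is modeled by attaching a leaf with constraint $\{\emptyset,\{e\}\}$ and weight 1.

### 2.2 The algorithm

The message $m_{v,e}$ sent by $v$ along $e$ is the ratio of the weights it gives to the values 1 and 0. Fix an ordered partition $V_1,\dots,V_q$ of the vertices, called a *sweep ordering*.

**Algorithm A**

1. Initialization: choose positive messages. The *uniform* initialization sets them all to 1.
2. Repeat the following sweep. For $k=1,\dots,q$, all components $v\in V_k$ simultaneously
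   - read the field $a_{v,e}=\theta_{v,e}\,m_{w,e}$, where $w$ is the other end of $e$;
   - form the reduced component $\mathcal S'_v=\mathbb P_{a_v}$;
   - send the messages $m_{v,e}:=\theta_{v,e}\,\Gamma_{v,e}(a_v)$.

The case $q=1$ is the parallel algorithm, and singleton blocks give the serial one. On a simple graph, the update rule is that of algorithm $\mathbf A_1$ of [1] in the normalized $(+,*)$ setting. With multiple edges, each shared variable has its own message, as in a turbo decoder.

In terms of fields, the update along an edge $e$ from $v$ to $w$ is

$$a_{w,e}:=\theta_e\,\Gamma_{v,e}(a_v).\tag{1}$$

A *stationary point* is a collection of positive fields $b=(b_v)$ fixed by all these updates. At such a point, the odds of $e$ equal $b_{v,e}b_{w,e}/\theta_e$ at both ends. The two components therefore give $e$ the same marginal probability $p_e\in(0,1)$.

### 2.3 Examples

An *independence constraint* is the family of independent sets of a loopless linear matroid. The leaves above are of this kind. So are the constraints "at most $k$ variables equal 1" for $k\ge1$, "the chosen edges form a forest", and "the chosen nonzero vectors are linearly independent". Two such components sharing all their variables describe the weighted common independent sets of two matroids.

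A *basis constraint* is the family of bases of a connected linear matroid with at least three elements. The spanning trees of a 2-connected graph are an example.

## 3 Convergence from an energy balance

### 3.1 Axioms

Consider one constraint and two fields $a,b$. Throughout the paper we write

$$x_i=\mathbb P_a(i\in X),\qquad p_i=\mathbb P_b(i\in X),\qquad u_i=\frac{a_i}{b_i},\qquad u'_i=\frac{\Gamma_i(a)}{\Gamma_i(b)}.$$

Thus $u$ is the deviation of the input from a reference $b$, and $u'$ is the resulting deviation of the output. Define the *energy* of a deviation and the *loss* of the component by

$$\mathcal E(u)=\sum_i p_i(1-p_i)\Big(u_i+\frac1{u_i}-2\Big),\qquad D(a,b)=\mathcal E(u)-\mathcal E(u').$$

We consider the following properties, each required for all $a,b$.

- **(d1)** $D(a,b)\ge0$.
- **(d2)** If $D(a,b)=0$, then $\mathbb P_a=\mathbb P_b$.
- **(d3)** If $D(a,b)=0$, then $a=b$. Moreover, for each $b$ there is $\rho<1$ such that $\mathcal E(u')\le\rho\,\mathcal E(u)$ for all $a$ near $b$.

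Complementing a variable $i$ inverts $a_i,b_i,u_i,u'_i$ and changes $p_i$ into $1-p_i$. It leaves both energies unchanged, so it preserves each axiom.

**Counter-example.** The equality constraint $\{\emptyset,\{1,2\}\}$ forwards its two inputs unchanged. It satisfies (d1) but not (d2). On a cycle of such components with unit weights, the parallel algorithm moves a perturbation around forever. This is why two-element matroids are excluded from basis constraints.

### 3.2 Consequences of the axioms

**Theorem 1** *Suppose that all components satisfy (d1) and (d2), and that a stationary point $b$ exists. Then, for every sweep ordering and every positive initialization, $\mathcal S'_v$ converges to $\mathbb P_{b_v}$ for all $v$. If all components also satisfy (d3), the fields converge to $b$ geometrically.*

The argument is the usual one for interconnected dissipative systems [12]. It uses the fact that each message written during a sweep is read exactly once.

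**Proof.** Assign to $a_{w,e}$ the energy $p_e(1-p_e)(y+1/y-2)$, where $y=a_{w,e}/b_{w,e}$. By (1), this is both an output energy for the sender $v$ and an input energy for the receiver $w$.

Call $a_{w,e}$ *direct* if the block of $v$ strictly precedes that of $w$, and *carried* otherwise. A direct value is read in the sweep in which it is written. A carried value is read in the next sweep. Let $U(t)$ and $U_0(t)$ be the total energies of the carried and direct values after sweep $t$, and let $a_v(t)$ be the field read by $v$ in that sweep. The total input energy of sweep $t$ is $U(t-1)+U_0(t)$, and its total output energy is $U(t)+U_0(t)$. Hence

$$U(t-1)-U(t)=\sum_v D_v(a_v(t),b_v).\tag{2}$$

By (d1), $U$ is nonincreasing and every term on the right tends to zero.

Since $U$ is bounded, the carried values stay in a compact subset of $(0,\infty)$. The direct values of a sweep are continuous positive functions of the preceding carried values, so they stay in a compact subset too. Every limit point of $a_v(t)$ is thus a positive field with zero loss. Axiom (d2) gives the first assertion.

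Under (d3), the same argument gives $a_v(t)\to b_v$. For large $t$ we then have, with a common $\rho<1$,

$$U(t)+U_0(t)\le\rho\,\big(U(t-1)+U_0(t)\big).$$

So $U(t)\le\rho\,U(t-1)$ and $(1-\rho)U_0(t)\le\rho\,U(t-1)$. Both energies decay geometrically, and so do the deviations. □

## 4 Convergence for matroid constraints

### 4.1 Splitting the loss

For a constraint $\mathcal F$, put

$$r_i=\partial_i\log g,\qquad s_i=\frac{r_i(b)}{r_i(a)}=\frac{p_iu_i}{x_i},\qquad L=\sum_i(x_i-p_i)(s_i-1).$$

Let $\mathcal F^*=\{E\setminus X:X\in\mathcal F\}$. A star denotes the same quantities computed for $\mathcal F^*$ with the fields $1/a$ and $1/b$. In particular $x_i^*=1-x_i$ and $p_i^*=1-p_i$.

**Lemma 1** *For every constraint, $D(a,b)=L+L^*$.*

**Proof.** From $1/r_i(a)=a_i+1/\Gamma_i(a)$ we get $s_i=p_iu_i+(1-p_i)/u'_i$. Since $x_is_i=p_iu_i$,

$$L=\sum_ip_i(u_i-s_i)-\sum_i(x_i-p_i)=\sum_ip_i(1-p_i)\Big(u_i-\frac1{u'_i}\Big)-\sum_i(x_i-p_i).$$

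Complementing all variables gives

$$L^*=\sum_ip_i(1-p_i)\Big(\frac1{u_i}-u'_i\Big)+\sum_i(x_i-p_i).$$

Adding the two expressions proves the lemma. □

### 4.2 Preliminaries on matroids

We use a standard way to approximate independent sets by bases. Given a matroid $M$ on $E$ and a large integer $N$, add $2N$ coloops and truncate to rank $N$. Call the result $M_N$. If $M$ is linear, so are $M_N$ and its dual, after extending the ground field.

A basis of $M_N$ consists of an independent set $I$ of $M$ and $N-|I|$ new elements. Put the field 1 on the new elements. Since $\binom{2N}{N-|I|}/\binom{2N}{N}\to1$, the basis polynomial of $M_N$, divided by $\binom{2N}N$, tends coefficientwise to the independent set polynomial of $M$. The dual of $M_N$ approximates the complements of independent sets in the same way.

The basis polynomial of every matroid is log-concave on the positive orthant [13, 14]. By the approximation, so are the polynomials of independent sets and of their complements.

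The next result is the only place where linearity is used. For an independent set $J$ of size $n-1$ in a matroid of rank $n$, let $C_J$ be the set of elements $i$ such that $J+i$ is a basis.

**Theorem 2** *Let $M$ be a loopless linear matroid of rank $n\ge1$, with basis polynomial $g$. Let $a$ be a field and $\mu$ a positive probability distribution on the bases. There exist numbers $h_{I,i}>0$, for each basis $I$ and each $i\in I$, such that*

$$\sum_{i\in C_J}h_{J+i,i}\le a(C_J)\qquad\text{for all independent }J\text{ of size }n-1,\tag{3}$$

$$\sum_{I\ni i}\frac{\mu(I)}{h_{I,i}}\le r_i(a)\qquad\text{for all }i\in E,\tag{4}$$

$$\prod_{i\in I}h_{I,i}\ge\mu(I)\,g(a)\qquad\text{for all bases }I.\tag{5}$$

One can picture $g(a)$ as the total volume of boxes with sides $(a_i)_{i\in I}$, one box for each basis. For $\mu=\mathbb P_a$, the choice $h_{I,i}=a_i$ gives equality everywhere. The theorem says that this volume can be redistributed among the bases in any proportions, with control on the *widths* $h_{I,i}$. It is proved in the appendix.

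### 4.3 The basic inequality

Put

$$\kappa=\min\big(1,\min_is_i\big)>0,\qquad \Delta=\log\mathbb E_b\big[s^X\big]-\mathbb E_b\big[\log s^X\big].$$

By Jensen's inequality $\Delta\ge0$, with equality only if $s^X$ is constant on $\mathcal F$.

**Lemma 2** *For an independence constraint or a basis constraint, $L\ge\kappa\Delta$ and $L^*\ge\kappa^*\Delta^*$.*

**Proof.** We first prove $L\ge\kappa\Delta$ for the bases of any linear matroid of rank $n$ without loops or coloops. Here $\sum_i x_i=\sum_i p_i=n$, so $L=\sum_ip_i(u_i-s_i)$.

Apply theorem 2 with $\mu=\mathbb P_b$, and put $\eta_{I,i}=h_{I,i}/b_i$ and $\gamma=g(a)/g(b)$. Multiply (3) by $b^J/g(b)$ and sum over $J$, using $\sum_Jb^Ja(C_J)=\sum_ia_i\partial_ig(b)$. Together with (4) and (5), this gives

$$\mathbb E_b\sum_{i\in I}\eta_{I,i}\le\sum_ip_iu_i,\qquad \sum_{I\ni i}\frac{\mathbb P_b(I)}{\eta_{I,i}}\le\frac{p_i}{s_i},\qquad \prod_{i\in I}\eta_{I,i}\ge\gamma.\tag{6}$$

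Let $\beta_i=s_i(s_i-\kappa)\ge0$. The function $\eta\mapsto\eta+\beta_i/\eta-\kappa\log\eta$ is convex, and its derivative vanishes at $s_i$. Its minimum is therefore $2s_i-\kappa-\kappa\log s_i$. By (6),

$$\begin{aligned}\sum_ip_iu_i+\sum_ip_i(s_i-\kappa)-\kappa\log\gamma&\ \ge\ \mathbb E_b\sum_{i\in I}\Big(\eta_{I,i}+\frac{\beta_i}{\eta_{I,i}}-\kappa\log\eta_{I,i}\Big)\\&\ \ge\ \sum_ip_i\,(2s_i-\kappa-\kappa\log s_i).\end{aligned}$$

After rearranging,

$$L\ge\kappa\Big(\log\gamma-\sum_ip_i\log s_i\Big).\tag{7}$$

The sum on the right is $\mathbb E_b[\log s^I]$. Concavity of $\log g$ gives

$$\log g(sb)-\log g(a)\le\sum_ir_i(a)(s_ib_i-a_i)=\sum_i(p_i-x_i)=0.$$

Hence $\gamma\ge g(sb)/g(b)=\mathbb E_b[s^I]$, and (7) yields $L\ge\kappa\Delta$. The starred inequality is the same statement for the dual matroid.

For an independence constraint, apply this to $M_N$, extending both $a$ and $b$ by 1 on the new elements. For $i\in E$, the quantities $x_i,p_i,s_i$ tend to those of the independence constraint. Each new element has probability $\frac12+O(1/N)$ under both fields. The new elements thus share a value $s_j=\sigma=1+O(1/N)$, and their total contribution to $L$ is $O(1/N)$.

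For a basis $X$ of $M_N$ we have $s^X=\sigma^N(s/\sigma)^{X\cap E}$, and a constant factor does not affect $\Delta$. So $L$, $\kappa$ and $\Delta$ all converge to their values for the independence constraint. The dual of $M_N$ gives the starred inequality in the same way. □

### 4.4 Cases of equality

For bases, the following lemma is a form of the strict log-concavity theorem of Murai, Nagaoka and Yazawa [15]. We give a proof that also covers independent sets. Its last step is theirs.

**Lemma 3** *Let $g$ be the basis polynomial or the independent set polynomial of a loopless matroid of rank $n\ge1$. If $d\in\mathbb R^E$ satisfies $\partial_d^2\log g(b)=0$, then $d$ sums to zero on every parallel class. In particular, this holds for $d=a-b$ when $r(a)=r(b)$.*

**Proof.** For an independent set $I$, let $\varphi_I=\log\partial_Ig$, where $\partial_I=\prod_{i\in I}\partial_i$. This function is concave, since $\partial_Ig$ is the corresponding polynomial of the contraction by $I$.

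Suppose $\partial_d^2\varphi_I(b)=0$, and let $j\notin I$ be such that $I+j$ is independent. The Hessian of $\varphi_I$ is negative semidefinite, so $\partial_d\partial_j\varphi_I(b)=0$. The nonpositive function $\partial_d^2\varphi_I$ has a maximum at $b$, so $\partial_j\partial_d^2\varphi_I(b)=0$. As $\varphi_{I+j}=\varphi_I+\log\partial_j\varphi_I$, we obtain

$$\partial_d\varphi_{I+j}(b)=\partial_d\varphi_I(b),\qquad\partial_d^2\varphi_{I+j}(b)=0.$$

By induction from $I=\emptyset$, the number $\partial_d\varphi_I(b)$ does not depend on $I$. It is zero, because $\varphi_I$ is constant when $I$ is a basis. For $|J|=n-1$, the polynomial $\partial_Jg$ is $a(C_J)$ plus a constant, so $d(C_J)=0$. In other words, $d(E\setminus F)=0$ for every hyperplane $F$.

Let $F$ be a flat of corank at least two, covered by the flats $F_1,\dots,F_k$. Then $k\ge2$ and the sets $F_l\setminus F$ partition $E\setminus F$, so

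$$\sum_l d(E\setminus F_l)=(k-1)\,d(E\setminus F).$$

Downward induction gives $d(E\setminus F)=0$ for all flats. Comparing the empty flat with a parallel class proves the first claim.

Finally, if $r(a)=r(b)$, the concave function $\log g$ has the same slope at both ends of the segment $[b,a]$. It is then affine on this segment, so $\partial_{a-b}^2\log g(b)=0$. □

**Lemma 4** *Basis constraints satisfy (d1) and (d2). Independence constraints satisfy (d1), (d2) and (d3).*

**Proof.** Lemmas 1 and 2 give (d1). They also show that $D(a,b)=0$ forces $s^X$ to be constant on $\mathcal F$, and $(s^*)^X$ to be constant on $\mathcal F^*$.

*Zero loss, basis constraints.* In a connected matroid, any two elements can be exchanged in some basis. So all the $s_i$ equal a constant $c$. By homogeneity $r(a/c)=r(b)$, and lemma 3 applies to $d=a/c-b$. If $i$ is parallel to no other element, it follows that $u_i=c$, hence $x_i=p_iu_i/s_i=p_i$. Dually, $x_i=p_i$ if $i$ is parallel to no other element in the dual matroid.

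One of these two cases always occurs. Otherwise there are a circuit $\{i,j\}$ and a cocircuit $\{i,j'\}$. A circuit and a cocircuit never meet in exactly one element. So $j=j'$, and no other circuit meets $\{i,j\}$. This contradicts connectedness, as there are at least three elements.

Thus $x=p$, and $u_i=s_ix_i/p_i=c$ for all $i$. All bases have the same size, so $\mathbb P_a=\mathbb P_b$.

*Zero loss, independence constraints.* The empty set and all singletons are legal, so $s_i=s_i^*=1$ for all $i$. These equations read $x_i=p_iu_i$ and $1-x_i=(1-p_i)/u_i$. Hence $x_i(1-x_i)=p_i(1-p_i)$, and either $u_i=1$ or $x_i=1-p_i$.

Suppose $u_i\ne1$. Since $r(a)=r(b)$, lemma 3 gives another element $j$, parallel to $i$, with $u_j\ne1$. Then $x_i+x_j=2-p_i-p_j$. But parallel elements exclude each other and the empty set has positive probability, so $x_i+x_j<1$ and $p_i+p_j<1$. This is a contradiction, and $a=b$.

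*Local contraction, independence constraints.* Let $C$ be the covariance matrix of the variables under $\mathbb P_b$, and let $C_0=\operatorname{diag}(p_i(1-p_i))$. The matrix $C$ is positive definite, again because the empty set and the singletons are legal. With $\lambda=\log u$,

$$\log u'=(C_0^{-1}C-\mathrm{Id})\lambda+O(|\lambda|^2),\qquad\mathcal E(u)=\lambda^{\mathsf T}C_0\lambda+O(|\lambda|^4).$$

The matrix $C_0^{-1}C$ is self-adjoint for the inner product defined by $C_0$, and its eigenvalues are positive. It suffices to show that they are smaller than 2.

For $d=b\delta$ we have

$$\partial_d^2\log g(b)=\delta^{\mathsf T}C\delta-\sum_ip_i\delta_i^2.$$

Log-concavity for $\mathcal F$ and $\mathcal F^*$ thus gives $C\preceq\operatorname{diag}(p)$ and $C\preceq\operatorname{diag}(1-p)$. (A matroid and its dual are paired similarly in [13].) Consequently the two matrices

$$C^{-1}-\operatorname{diag}(1/p),\qquad C^{-1}-\operatorname{diag}(1/(1-p))$$

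are positive semidefinite. Their sum is $2C^{-1}-C_0^{-1}$, so the eigenvalues are at most 2.

Suppose $C\delta=2C_0\delta$ with $\delta\ne0$. The sum annihilates $C\delta$, hence so does each of the two matrices. This means $C\delta=p\delta=(1-p)\delta$. So $p_i=\frac12$ on the support of $\delta$, and $d=b\delta$ satisfies the hypothesis of lemma 3. That support then contains two parallel elements with $p_i+p_j=1$, which is impossible. □

### 4.5 The convergence theorem

**Theorem 3** *Consider a system as in section 2.1, on any graph and with any positive weights. Run algorithm A with any sweep ordering and any positive initialization.*

1. *If all components are independence constraints, there is exactly one stationary point, and the messages converge to it geometrically.*
2. *Suppose that each component is an independence constraint or a basis constraint, possibly with some of its variables complemented. If a stationary point exists, all reduced components converge. Their limits do not depend on the initialization or on the sweep ordering.*

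**Proof.** The second assertion follows from lemma 4, theorem 1, and the invariance of the axioms under complementation.

For an independence constraint, $g_{/i}\le g_{\setminus i}$ coefficientwise, and both polynomials have constant term 1. So $\Gamma_i$ is continuous on the closed orthant, with values in $(0,1]$. The parallel update (1) maps the box $0\le a_{w,e}\le\theta_e$ into itself. Brouwer's theorem gives a fixed point $b$, which is positive because all $\Gamma_i$ are.

Lemma 4 and theorem 1 give geometric convergence to $b$. Starting the algorithm at any other stationary point shows that this point equals $b$. □

## 5 Necessity of the matroid property

A constraint is *hereditary* if it is closed under taking subsets. We say that a system is *built from* $\mathcal F$ if all its components, apart from the leaves that model private variables, are weighted copies of $\mathcal F$.

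**Theorem 4** *Let $\mathcal F$ be a hereditary constraint that is not the family of independent sets of a matroid. There is a system built from $\mathcal F$, on a simple graph, with at least two stationary points. On this system, the reduced components of the parallel algorithm do not converge from the uniform initialization.*

**Proof.** We first isolate three variables. Call $(I,J)$ a *bad pair* if $I,J\in\mathcal F$, $|J|=|I|+1$, and $I+j\notin\mathcal F$ for all $j\in J\setminus I$. Choose a bad pair with $|I\setminus J|$ minimal. This number is at least 1.

Take $i\in I\setminus J$ and $j_0\in J\setminus I$. By minimality, $(I-i,J-j_0)$ is not bad, which gives $j\in J\setminus I$ with $I'=I-i+j\in\mathcal F$. Likewise $(I',J)$ is not bad, which gives $j'\in J\setminus I'$ with $I'+j'\in\mathcal F$. Put $Y=I-i$, and rename $i,j,j'$ as $1,2,3$. For $X\subseteq\{1,2,3\}$, the set $Y\cup X$ is legal exactly when $X$ is $\emptyset$, a singleton, or $\{2,3\}$.

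Make all other variables private, with weight $1/\varepsilon$ on $Y$ and $\varepsilon$ elsewhere. After summing them out and multiplying by $\varepsilon^{|Y|}$, the polynomial of the component tends coefficientwise, as $\varepsilon\to0$, to

$$a_1+(1+a_2)(1+a_3).$$

Place six such components on $K_{3,3}$. Color its edges properly with $1,2,3$, and let an edge of color $k$ be variable $k$ at both ends. Give weights $(1,100,100)$ to the left components and $(10^4,1,1)$ to the right ones.

If all components on one side read the field $a$, they send to the other side a field $T_\varepsilon(a)$. The limit of this map is

$$T_0(a)=\Big(\frac{10^4}{(1+a_2)(1+a_3)},\ \frac{100(1+a_3)}{1+a_1+a_3},\ \frac{100(1+a_2)}{1+a_1+a_2}\Big).$$

Consider the disjoint boxes

$$R_1=[0,10]\times[50,200]^2,\qquad R_2=[2000,20000]\times[0,1]^2.$$

Direct evaluation gives

$$T_0(R_1)\subseteq(0,4]\times[83,100]^2,\qquad T_0(R_2)\subseteq[2500,10^4]\times(0,0.1]^2.$$

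For small $\varepsilon$, each coordinate of $T_\varepsilon$ is within ten percent of that of $T_0$ on both boxes. So $T_\varepsilon$ maps each box into itself. By Brouwer's theorem it has a positive fixed point in each box. Assigning either one to all six components gives a stationary point.

From the uniform initialization, the left side reads a field in $R_1$ and the right side a field in $R_2$. Each parallel sweep exchanges the two boxes. In the limit $\varepsilon\to0$, the probability of variable 1 is at most $10/2601$ on $R_1$ and at least $2000/2004$ on $R_2$. For small $\varepsilon$, it therefore alternates between values below $0.01$ and above $0.99$. □

Every matroid with at most seven elements is linear [11, section 6.4]. Theorems 3 and 4 thus give an exact criterion for small components.

**Corollary 1** *Let $\mathcal F$ be a hereditary constraint on at most seven variables. The parallel algorithm converges from the uniform initialization on every system built from $\mathcal F$ if and only if $\mathcal F$ is the family of independent sets of a matroid.*

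## 6 Conclusion

The order axioms that give convergence for constraint systems can be replaced, for weighted systems, by an energy balance. This balance holds for the independent sets and the bases of all linear matroids, including those with positively correlated elements. Among hereditary constraints, being a linear matroid is sufficient for convergence on all graphs and for all weights, and being a matroid is necessary.

We have not closed the gap between these two conditions. It would be enough to prove theorem 2 for all matroids, since nothing else uses a representation. We also leave open orders of updates other than sweeps, and basis constraints without a positive stationary point.

## A Existence of widths

We prove theorem 2. The idea of prescribing a distribution of volume and then comparing locally comes from the proofs of reverse Khovanskii–Teissier inequalities [16, 17]. Huh, Michałek, Wang and Xiao [18] recently extended these inequalities and deduced correlation bounds for linear matroids. The sets $Q_I$ below are finite versions of Trusiani's multipoint Okounkov bodies [19], which were also used in [17]. Their sizes are adjusted by additive offsets, as in semi-discrete optimal transport [20]. We need no result from these papers.

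Represent $M$ by linear forms $(\ell_i)_{i\in E}$ on $\mathbb K^n$, where $\mathbb K$ is an infinite field. Let $\mathcal B$ be the set of bases. Let $Z$ be the independent set polynomial, whose part of degree $n$ is $g$. Write $e_i$ for the coordinate vectors. For $a\in\mathbb N^E$, define the space of polynomials

$$V(a)=\operatorname{span}\Big\{\prod_i\ell_i^{k_i}:0\le k_i\le a_i\Big\}.$$

The first lemma is known [21, 22]. We include its proof for completeness.

**Lemma 5** $\dim V(a)=Z(a)$.

**Proof.** Repeat each $\ell_i$ exactly $a_i$ times. It suffices to show, for any finite list $\Lambda$ of linear forms, that the span $P(\Lambda)$ of the products of sublists has dimension equal to the number of independent sublists. Zero forms can be discarded, and the empty list is trivial.

For a form $\ell$ of the list, restriction to $\ker\ell$ maps $P(\Lambda)$ onto the space associated with the restrictions of the other forms. Its kernel contains $\ell\,P(\Lambda-\ell)$. The lower bound follows by deletion and contraction.

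For the upper bound, order the list, and let $\pi_T$ be the product of the forms outside a sublist $T$. Suppose that some $k\notin T$ lies in the span of the later elements of $T$. Then $\pi_T$ is a combination of products $\pi_{T+k-j}$ with $j\in T$ and $j>k$. This rewriting decreases the sum of the indices in $T$, so it terminates.

Hence $P(\Lambda)$ is spanned by the $\pi_T$ for which no such $k$ exists. For such a $T$, let $I$ consist of the elements of $T$ that are not spanned by later elements of $T$. Then $I$ is independent, and $T$ consists of $I$ and all $k$ spanned by the later elements of $I$. So $I$ determines $T$. □

Choose constants $c_i\in\mathbb K$ and put $y_i=\ell_i-c_i$. For a basis $I$, the functions $(y_i)_{i\in I}$ are affine coordinates with some origin $z_I$. For a generic choice of the constants, $y_j(z_I)\ne0$ whenever $j\notin I$.

A *position* is a pair $(I,\alpha)$ with $I\in\mathcal B$ and $\alpha\in\mathbb N^I$. It defines a linear functional on polynomials: the coefficient of $y^\alpha$ in the expansion at $z_I$.

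Fix positive reals $(\omega_i)_{i\in E}$ that are linearly independent over $\mathbb Q$. Given offsets $\tau\in\mathbb R^{\mathcal B}$, the *cost* of $(I,\alpha)$ is $\tau_I+\omega\cdot\alpha$. Order the positions by cost. Ties occur only between different bases, and are broken by a fixed order on $\mathcal B$.

The *leading position* of a nonzero polynomial is the first position at which its coefficient is nonzero. Let $Q_I(a,\tau)$ be the set of $\alpha$ such that $(I,\alpha)$ is the leading position of some element of $V(a)$. Gaussian elimination and lemma 5 give

$$\sum_{I\in\mathcal B}|Q_I(a,\tau)|=Z(a).\tag{8}$$

**Lemma 6** *Fix $i\in E$. Let $\tau'_I=\tau_I-\omega_i$ if $i\in I$, and $\tau'_I=\tau_I$ otherwise. Then $Q_I(a+e_i,\tau')$ contains $Q_I(a,\tau)$ for every $I$. If $i\in I$, it also contains $Q_I(a,\tau)+e_i$.*

**Proof.** Let $f\in V(a)$ be nonzero. Both $f$ and $y_if$ lie in $V(a+e_i)$. Let $\nu_I(f)$ be the exponent that minimizes $\omega\cdot\alpha$ in the expansion of $f$ at $z_I$.

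Multiplication by $y_i$ adds $e_i$ to $\nu_I(f)$ if $i\in I$. Otherwise it leaves $\nu_I(f)$ unchanged, because $y_i(z_I)\neq0$. Thus, for all $I$,

$$\tau'_I+\omega\cdot\nu_I(y_if)=\tau_I+\omega\cdot\nu_I(f).$$

The leading position of $y_if$ for $\tau'$ therefore lies at the same basis as that of $f$ for $\tau$. This proves the first inclusion when $i\notin I$, and the second inclusion.

Finally, suppose that the leading position of $f$ for $\tau$ lies at a basis containing $i$. It remains leading for $\tau'$, since its cost drops by $\omega_i$ and no cost drops by more. This proves the first inclusion when $i\in I$. □

**Lemma 7** *For every $a\in\mathbb N^E$ and every probability distribution $\mu$ on $\mathcal B$, there are offsets $\tau$ such that, for all $I$,*

$$\big|\,|Q_I(a,\tau)|-\mu(I)Z(a)\,\big|\le|\mathcal B|\,(a(E)+1)^{n-1}.$$

**Proof.** Only the finitely many positions with $|\alpha|\le a(E)$ matter. Call a set of them a *frame* if its functionals form a basis of the dual of $V(a)$. The *count vector* of a frame lists its number of positions at each $I$. The leading positions form the frame selected by the greedy algorithm, so this frame has minimum total cost.

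Let $\Phi(\tau)$ be the minimum cost of a frame. It is the minimum of finitely many affine functions, whose gradients are the count vectors. Every single basis $I$ supports a frame, so $\Phi(\tau)\le Z(a)\min_I\tau_I+\text{const}$. The concave piecewise affine function

$$\Phi(\tau)-Z(a)\sum_I\mu(I)\tau_I$$

is thus bounded above, and attains its maximum at some $\tau$. At this point, $Z(a)\mu$ is a convex combination of count vectors of minimum-cost frames.

Minimum-cost frames are minimum-weight bases of a matroid, so they all contain the same number of positions of each cost. In particular, they agree on every position that is not tied with another.

If $(I,\alpha)$ is tied with $(I',\alpha')$, then $\omega\cdot(\alpha-\alpha')=\tau_{I'}-\tau_I$. Given $I$ and $I'$, this equation determines $\alpha-\alpha'\in\mathbb Z^E$, hence the coordinate $\alpha_i$ for any $i\in I\setminus I'$. So at most $|\mathcal B|(a(E)+1)^{n-1}$ positions at $I$ are tied. Any two minimum-cost frames have counts at $I$ differing by at most this number, which proves the lemma. □

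**Proof of theorem 2.** Suppose first that $a$ has positive integer coordinates. For large $N$, apply lemma 7 to $Na$, and write $Q_I=Q_I(Na,\tau)$. Then

$$|Q_I|=\mu(I)\,g(a)\,N^n+O(N^{n-1}).\tag{9}$$

For $i\in I$, let $H_{I,i}$ be the number of distinct values of the coordinate $\alpha_i$ on $Q_I$. Let $A_{I,i}$ be the number of lines parallel to $e_i$ that meet $Q_I$. Clearly

$$|Q_I|\le H_{I,i}\,A_{I,i},\qquad|Q_I|\le\prod_{i\in I}H_{I,i}.\tag{10}$$

The set $Q_I\cup(Q_I+e_i)$ has at least $|Q_I|+A_{I,i}$ elements. Lemma 6 and equations (8) and (10) give

$$\sum_{I\ni i}\frac{|Q_I|}{H_{I,i}}\le Z(Na+e_i)-Z(Na)=N^{n-1}\partial_ig(a)+o(N^{n-1}).\tag{11}$$

Now let $J$ be independent of size $n-1$, and apply lemma 6 $R$ times for each element of $J$. For $i\in C_J$, the resulting set at the basis $J+i$ contains $Q_{J+i}+\{0,\dots,R\}^J$. It therefore has at least $(R+1)^{n-1}H_{J+i,i}$ elements. By (8),

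$$(R+1)^{n-1}\sum_{i\in C_J}H_{J+i,i}\le Z\Big(Na+R\sum_{j\in J}e_j\Big).$$

The right side is a polynomial in $R$ of degree $n-1$, with leading coefficient $1+Na(C_J)$. Letting $R\to\infty$ gives

$$\sum_{i\in C_J}H_{J+i,i}\le1+Na(C_J).\tag{12}$$

By (12), the numbers $H_{I,i}/N$ are bounded. By (9) and (10), they are also bounded away from zero. Let $h_{I,i}$ be their limits along a common subsequence. Then (12) gives (3), equations (9) and (11) give (4), and equations (9) and (10) give (5).

The three inequalities are unchanged when $a$ and $h$ are multiplied by the same positive number, so the theorem holds for rational $a$. For real $a$, take rational approximations. Inequalities (3) and (5) keep the corresponding widths in a compact subset of $(0,\infty)$, and any limit point satisfies (3), (4) and (5). □
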